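\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\crp}{\operatorname{cr}_+}
\newcommand{\gcr}{\operatorname{gcr}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\rtyp}{r_{\mathrm{typ}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Typical and maximal ranks in nonnegative matrix completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A partial matrix with at most $d$ observed entries in each row and column always has a completion of rank at most $d$. We show that for nonnegative rank the right order is $d\log d$, and we find the constants. Consider a random $n\times n$ pattern with $d$ observed entries per row on average, where $\log n\ll d\ll n/\log n$. The largest nonnegative rank that its entries can force is $(1/\log^2 2+o(1))\,d\log d$. Its typical nonnegative ranks are all the integers from the generic completion rank to $(3/\pi^2+o(1))\,d\log d$. The first value is also an upper bound for every pattern with at most $d$ entries in each row and column. As an application, we show that on almost every pattern in this range, a nonnegative completion of rank at most $r$ guarantees a completion of nonnegative rank at most $r$ only if $r\le2$ or if every nonnegative partial matrix has such a completion.
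\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{nonnegative rank} of a matrix with nonnegative entries is the least number of nonnegative rank-one matrices that sum to it. Let $E\subseteq[p]\times[q]$ be a pattern of observed entries and let $M_E\in\R^E_{\ge0}$ be a partial matrix. The \emph{nonnegative completion rank} $\crp(M_E)$ is the least nonnegative rank of a nonnegative matrix that agrees with $M_E$ on $E$. We write $\rmax(E)$ for its maximum over $\R^E_{\ge0}$. An integer is a \emph{typical nonnegative rank} of $E$ if $\crp$ takes this value on a nonempty open set, and $\rtyp(E)$ denotes the largest such integer. These numbers measure how large a nonnegative factorization must be in order to fit arbitrary data on $E$. In this paper we determine them asymptotically for almost all sparse patterns.

Kubjas and Mets\"alampi~\cite{KM} ask when a completion of rank $r$, possibly with nonnegative entries, guarantees a completion of nonnegative rank $r$. They settle $r=1$, classify the $3\times3$ patterns for $r=2$, and give $4\times4$ counterexamples with one or two missing entries for $r=3$. This leaves open what happens for large patterns and large $r$. For which $r$ does the guarantee hold? Can it fail on an open set of data? How many additional factors does nonnegativity cost?

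For ordinary rank, typical and maximal completion ranks were studied by Bernstein, Blekherman and Sinn~\cite{BBS}. The smallest typical rank is the generic completion rank $\gcr(E)$, and every real partial matrix has a completion of rank at most $2\gcr(E)$ \cite[Propositions 2.8 and 2.9]{BBS}. So the generic behavior controls the worst case up to a factor of two. Typical nonnegative ranks have been studied for fully observed tensors~\cite{QCL,SMS}. For binary rank, which is at least the nonnegative rank, Bshouty~\cite{Bsh} shows that a partial $0/1$ matrix with $m$ entries has a completion of binary rank $O(m^{2/3})$. We know of no earlier asymptotic formula for $\rmax$ or $\rtyp$ of a random pattern.

Our first main result (Theorem~\ref{thm:random}) concerns the $n\times n$ pattern $E$ in which each entry is observed independently with probability $d/n$. If $\log n\ll d\ll n/\log n$, then with high probability
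\[
\rmax(E)=\Bigl(\frac1{\log^22}+o(1)\Bigr)d\log d
\qquad\text{and}\qquad
\rtyp(E)=\Bigl(\frac3{\pi^2}+o(1)\Bigr)d\log d .
\]
Since $\gcr(E)\le(1+o(1))d$, the bound of~\cite{BBS} has no nonnegative analogue with any constant factor, even for typical ranks. The upper bounds do not need randomness (Theorem~\ref{thm:upper}). The first holds for every pattern of degree at most $d$, and the second for every such pattern in which any two rows overlap little. Hence both constants are optimal for these classes. We also find that the largest nonnegative rank that $m$ observed entries can force has order $\sqrt{m\log m}$ (Corollary~\ref{cor:entries}).

Our second main result (Theorem~\ref{thm:guarantee}) answers the question of~\cite{KM} for these random patterns and all $r$ at once. A nonnegative completion of rank at most $r$ guarantees a completion of nonnegative rank at most $r$ if and only if $r\le2$ or $r\ge\rmax(E)$. For $3d\le r<\rtyp(E)$, the guarantee fails on an open set. Table~\ref{table} collects the bounds.

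\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Quantity minimized over completions & Worst case over the data & Reference\\ \hline
Rank & $\le(1+o(1))\,d$ & Lem.~\ref{lem:interp}\\ \hline
Rank of a nonnegative completion & $\le(2+o(1))\,d$ & Lem.~\ref{lem:interp}\\ \hline
Nonnegative rank, positive data & $(3/\pi^2+o(1))\,d\log d$ & Thms.~\ref{thm:upper}, \ref{thm:lower}\\ \hline
Nonnegative rank, nonnegative data & $(1/\log^22+o(1))\,d\log d$ & Thms.~\ref{thm:upper}, \ref{thm:lower}\\ \hline
\end{tabular}
\caption{Completion on a random pattern with $d$ observed entries per row on average.}
\label{table}
\end{table}

Several ideas in the proofs come from other subjects. The isolating families of Section~\ref{sec:upper} are the radio schedules of Alon, Bar-Noy, Linial and Peleg~\cite{ABLP}, and their results already give the order of magnitude $O(d\log d)$ for the upper bound. The constant $\log^22$, designs with equally many tests per item, and the use of a correlation inequality to find hidden items are known from group testing~\cite{MT,Ald,CGHL}. Covering problems by linear orders arise in the dimension theory of random posets~\cite{EKT}, where Euler products like ours have also appeared~\cite{BHKPTW}. The additional difficulty in completion is that the factors may depend on all of the data, and that one rank-one term can serve rows and columns at the same time. The lower bound has to exclude all such factorizations, and the upper bound for positive data has to use them.

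Our formulas do not hold for every pattern of degree $d$. For instance, disjoint fully observed $d\times d$ blocks have $\rmax=d$. We also do not determine the constants when $d$ has order $n/\log n$ or larger.

Section~\ref{sec:background} contains basic facts on typical ranks and the probabilistic tools. We prove the upper bounds in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:random} combines them.

\textbf{Notation and conventions.} Logarithms are natural unless a base is given. We view $E$ as a bipartite graph on the rows and columns. The set of rows observed in column $j$ is $R(j)$, and the set of columns observed in row $i$ is $C(i)$. The \emph{degree} of $E$ is the largest size of these sets. Its \emph{codegree} is the largest value of $|C(i)\cap C(i')|$ for $i\ne i'$. The random $n\times n$ pattern with entry probability $d/n$ is denoted by $E(n,d)$. Throughout,
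\[
\varphi(x)=-\log(1-e^{-x})\qquad\text{for }x>0 .
\]

\section{Background}\label{sec:background}

This section records elementary facts about completion ranks (Section~\ref{sec:typical}) and the estimates that we will use (Section~\ref{sec:tools}).

\subsection{Typical nonnegative ranks}\label{sec:typical}

The \emph{generic completion rank} $\gcr(E)$ is the least $r$ for which the map $\R^{p\times r}\times\R^{r\times q}\to\R^E$, $(A,B)\mapsto(AB)_E$, has surjective differential at a generic point. The following argument is standard for other notions of rank; compare~\cite{BBS,SMS}.

\begin{proposition}\label{prop:interval}
The typical nonnegative ranks of $E$ are the integers $r$ with $\gcr(E)\le r\le\rtyp(E)$.
\end{proposition}

\begin{proof}
The sets $S_r=\{M_E:\crp(M_E)\le r\}$ are semialgebraic and satisfy $S_{r+1}=S_r+S_1$. For $r<\gcr(E)$, the set $S_r$ has dimension less than $|E|$. For $r\ge\gcr(E)$, the map above is a submersion at a dense set of positive pairs $(A,B)$, so the interior of $S_r$ is dense in $S_r$. Thus $\gcr(E)$ is the least typical nonnegative rank.

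Suppose that $r\ge\gcr(E)$ and that $r+1$ is not typical. Then the interior of $S_{r+1}$ lies in $\overline{S_r}$, and hence $S_{r+1}\subseteq\overline{S_r}$. Adding $S_1$ repeatedly gives $S_k\subseteq\overline{S_r}$ for all $k$. So $S_r$ is dense in $\R^E_{\ge0}$ and no larger rank is typical.
\end{proof}

\begin{lemma}\label{lem:interp}
Suppose that every column has at most $g\ge1$ observed entries. Then every partial matrix has a completion of rank at most $g$, so $\gcr(E)\le g$. Every nonnegative partial matrix has a nonnegative completion of rank at most $2g-1$.
\end{lemma}

\begin{proof}
Choose polynomials $f_j$ of degree less than $g$ with $f_j(i)=m_{ij}$ for $i\in R(j)$, and take the matrix $(f_j(i))$. For the second claim, require $f_j(i)=\sqrt{m_{ij}}$ and take $(f_j(i)^2)$.
\end{proof}

\subsection{Estimates}\label{sec:tools}

The function $\varphi$ is positive and decreasing. Our two constants come from
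\begin{equation}\label{eq:constants}
\max_{x>0}x\varphi(x)=\log^22
\qquad\text{and}\qquad
\int_0^\infty\varphi(x)\,dx=\frac{\pi^2}{6}.
\end{equation}
For the first identity put $u=e^{-x}$, so that $x\varphi(x)=\log u\,\log(1-u)$. This is symmetric about $u=1/2$. Its derivative has the sign of $(1-u)\log(1-u)-u\log u$, which is concave on $[0,1/2]$ and vanishes at both ends. The second identity follows from $\varphi(x)=\sum_{k\ge1}e^{-kx}/k$.

We use the Chernoff bounds. In particular, a binomial variable with mean $\mu$ is at least $x\ge\mu$ with probability at most $(e\mu/x)^x$. We also need four facts about independent random variables $X_1,\dots,X_N$.

\begin{itemize}
\item \emph{McDiarmid's inequality}~\cite{McD}. If changing one variable changes $f$ by at most $a$, then $\PP(f\ge\EE f+x)$ and $\PP(f\le\EE f-x)$ are at most $\exp(-2x^2/(Na^2))$.
\item \emph{The read-$\kappa$ inequality}~\cite{GLSS}. If $f$ is a sum of $m$ indicator functions and each variable affects at most $\kappa$ of them, then $\PP(f\ge\EE f+x)\le\exp(-2x^2/(\kappa m))$.
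\item \emph{Harris's inequality}~\cite[Chapter 6]{AS}. If the variables are $0/1$-valued, then the probability of an intersection of increasing events is at least the product of their probabilities.
\item \emph{Talagrand's inequality}~\cite[Chapter 7]{AS}. Let $\mathcal A,\mathcal B$ be events. Suppose that for each $x\in\mathcal B$ there is a nonempty set $K$ of coordinates such that every $y\in\mathcal A$ differs from $x$ in at least $t\sqrt{|K|}$ coordinates of $K$. Then $\PP(\mathcal A)\PP(\mathcal B)\le e^{-t^2/4}$.
\end{itemize}

Finally, we use the Lov\'asz local lemma in the following form.

\begin{lemma}\label{lem:lll}
Let independent random choices be made at the vertices of a graph of degree at most $d$, where $d\ge6$. Attach at most $d^2$ bad events to each vertex. Suppose that each has probability at most $d^{-9}$ and is determined by the choices within distance three of its vertex. Then some outcome avoids all bad events.
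\end{lemma}

\begin{proof}
There are at most $2d^6$ vertices within distance six of a vertex. So each event shares variables with at most $2d^8$ events, itself included. Since $e\cdot2d^8\cdot d^{-9}\le1$, the symmetric local lemma~\cite[Chapter 5]{AS} applies.
\end{proof}

\section{Upper bounds}\label{sec:upper}

In this section we construct completions on patterns of bounded degree. Section~\ref{sec:colorings} reduces the task to a coloring problem. Sections~\ref{sec:nonneg} and~\ref{sec:positive} prove the two parts of the following theorem.

\begin{theorem}\label{thm:upper}
For every $\varepsilon>0$ there is $c>0$ such that the following holds for all sufficiently large integers $d$ and all patterns $E$ of degree at most $d$.
\begin{enumerate}
\item Every $M_E\in\R^E_{\ge0}$ satisfies $\crp(M_E)\le(1/\log^22+\varepsilon)\,d\log d$.
\item If $E$ has codegree at most $cd/\log d$, then every $M_E\in\R^E_{>0}$ satisfies $\crp(M_E)\le(3/\pi^2+\varepsilon)\,d\log d$.
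\end{enumerate}
\end{theorem}

\subsection{From colorings to completions}\label{sec:colorings}

A set $H$ of rows \emph{isolates} the entry $(i,j)\in E$ if $H\cap R(j)=\{i\}$.

\begin{lemma}\label{lem:isolate}
If every entry of $E$ is isolated by one of the sets $H_1,\dots,H_r$, then $\rmax(E)\le r$.
\end{lemma}

\begin{proof}
Assign each entry to one set that isolates it. For a set $H_k$, let $u$ be its indicator vector. Put $v_j=m_{ij}$ if $(i,j)$ is assigned to $H_k$, and $v_j=0$ if no entry of column $j$ is assigned to $H_k$. Then $uv^T$ agrees with $M_E$ on the entries assigned to $H_k$ and vanishes on the rest of $E$. The sum of these $r$ matrices is a completion.
\end{proof}

When the data are positive, a term only has to be small on the entries not assigned to it. This allows a richer structure.

\begin{definition}
A \emph{graded pair} consists of a set $H$ of rows and a set $L$ of columns with $E\cap(H\times L)=\emptyset$, together with a positive integer height $h$ for each of these rows and columns. It \emph{selects} $(i,j)\in E$ if one of the following holds:
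\begin{enumerate}
\item $i\in H$, and $h(i)>h(i')$ for all other $i'\in H\cap R(j)$;
\item $j\in L$, and $h(j)>h(j')$ for all other $j'\in L\cap C(i)$.
\end{enumerate}
\end{definition}

A set of rows alone, or of columns alone, is a graded pair with constant height, and it selects the entries that it isolates. The next lemma is related to Mont\'ufar's construction of mixtures from coverings by simplex faces~\cite{Mon}.

\begin{lemma}\label{lem:graded}
If every entry of $E$ is selected by one of $r$ graded pairs, then $\crp(M_E)\le r$ for all $M_E\in\R^E_{>0}$.
\end{lemma}

\begin{proof}
Assign each entry to one pair that selects it. Let $x$ range over the box $\prod_{(i,j)\in E}[m_{ij}/2,2m_{ij}]$, and let $\lambda$ be large. For a pair $(H,L)$ define vectors $u,v$ as follows. Put $u_i=\lambda^{h(i)}$ for $i\in H$ and $v_j=\lambda^{h(j)}$ for $j\in L$. For an entry $(i,j)$ assigned to the pair, put
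\[
v_j=x_{ij}\lambda^{-h(i)}\ \text{ if }i\in H,
\qquad
u_i=x_{ij}\lambda^{-h(j)}\ \text{ if }j\in L .
\]
All other coordinates are zero. This is well defined. In the first case $j\notin L$, and $j$ determines $i$. The second case is symmetric.

On assigned entries, $u_iv_j=x_{ij}$. Let $(i,j)\in E$ be any other entry. If $i\in H$, then $v_j$ is zero or equals $x_{i'j}\lambda^{-h(i')}$ with $h(i')>h(i)$. So $u_iv_j=O(1/\lambda)$. The same holds if $j\in L$. If $i\notin H$ and $j\notin L$, then both $u_i$ and $v_j$ are $O(1/\lambda)$.

The sum of the $r$ matrices $uv^T$, restricted to $E$, is therefore a continuous function $\Phi(x)=x+O(1/\lambda)$, uniformly on the box. For large $\lambda$, the map $x\mapsto x+M_E-\Phi(x)$ sends the box into itself. By Brouwer's theorem it has a fixed point, and there $\Phi(x)=M_E$.
\end{proof}

The following rough bound, of the kind proved in~\cite{ABLP}, will handle the entries that the main constructions miss.

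\begin{lemma}\label{lem:rough}
Let $E$ have degree at most $d$, where $d\ge2$, and at most $g$ entries in each column. Then at most $20g\log d$ sets of rows suffice to isolate all entries.
\end{lemma}

\begin{proof}
Take $T=\lceil3\log_2d\rceil+2$ independent uniform colorings of the rows with $2g$ colors. An entry is isolated by no color class with probability at most $2^{-T}\le1/(4d^3)$. This event shares variables with at most $d^3$ such events, itself included. The local lemma gives an outcome in which the $2gT\le20g\log d$ color classes isolate all entries.
\end{proof}

To obtain the sharp constants we must allow some entries to fail, and then control how the failures cluster. Let $E$ have degree at most $d$. In each round $t\in[T]$, each row $i$ chooses a color according to a distribution $\mu_{i,t}$. All choices are independent, and no color has probability more than $a/d$. For each entry $e=(i,j)$ and each round $t$, fix a set of \emph{rivals} contained in $R(j)\setminus\{i\}$. The entry is \emph{blocked} in round $t$ if a rival chooses the same color as $i$. It is \emph{lost} if it is blocked in every round.

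Let $q_t(e)$ be an upper bound for the probability that $e$ is blocked in round $t$, and let $0<\eta<1$. Call $e=(i,j)$ \emph{regular} if, in every round $t$, the set of colors chosen by its rivals has $\mu_{i,t}$-measure at most $q_t(e)+\eta$.

\begin{lemma}\label{lem:joint}
An entry fails to be regular with probability at most $T\exp(-2\eta^2d/a^2)$. If $F$ is a set of at most $\eta^2d/(4a)$ entries in distinct rows, then
\[
\PP(\text{all entries of $F$ are regular and lost})\le\prod_{e\in F}\prod_{t=1}^T\bigl(q_t(e)+2\eta\bigr).
\]
\end{lemma}

\begin{proof}
The measure of the set of rival colors has mean at most $q_t(e)$. It depends on at most $d$ choices, each of which changes it by at most $a/d$. McDiarmid's inequality gives the first claim.

The rounds are independent, so it is enough to prove the second claim for one round. Let $G$ be the set of rows of $F$. For $i\in G$, let $e_i$ be the entry of $F$ in row $i$, and write $q_i=q_t(e_i)$. Condition on the colors of all rows outside $G$, and let $X_i$ be the set of colors of the rivals of $e_i$ outside $G$. We may assume that $\mu_{i,t}(X_i)\le q_i+\eta$ for all $i$, because otherwise some $e_i$ is not regular.

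If all $e_i$ are blocked, then there is $U\subseteq G$ such that each $i\in G\setminus U$ has its color in $X_i$, and each row of $U$ shares its color with another row of $G$. Fix $U$. Reveal the colors of $G\setminus U$ first. They satisfy their condition with probability at most $\prod_{i\in G\setminus U}(q_i+\eta)$.

Now reveal the colors of $U$ one at a time. A row of $U$ whose color has not yet appeared in $G$ must be followed by a row of $U$ with the same color. So at least $|U|/2$ rows of $U$ repeat an earlier color. Each does so with conditional probability at most $|G|a/d\le\eta^2/4$. The probability of this is at most $2^{|U|}(\eta^2/4)^{|U|/2}=\eta^{|U|}$. Summing over $U$ gives $\prod_{i\in G}(q_i+2\eta)$.
\end{proof}

\subsection{Nonnegative data}\label{sec:nonneg}

In both parts of Theorem~\ref{thm:upper} it suffices to obtain a constant that tends to the stated one as $\varepsilon\to0$. All auxiliary constants are fixed before $d$ is taken large.

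\begin{proof}[Proof of Theorem~\ref{thm:upper}(1)]
Use $k=\lceil d/\log2\rceil$ colors, chosen uniformly, and $T=\lceil(1+2\varepsilon)\log_2d\rceil$ rounds. The rivals of $(i,j)$ are all other rows of $R(j)$. Choose $0<\eta<\min(\varepsilon,1)$ so small that $(1/2+3\eta)^T\le d^{-1-\varepsilon}$. The probability of being blocked in a round is at most $1-(1-1/k)^d\le1/2+\eta$. Apply Lemma~\ref{lem:joint} with $a=1$ and $q_t(e)=1/2+\eta$, and put $g=\lfloor\eta^2d/4\rfloor$.

To column $j$ we attach, for each of its entries, the bad event that this entry is not regular. We also attach the event that $g$ rows of $R(j)$ each contain a regular lost entry, in any column. There are at most $2^d$ choices for these rows and $d^g$ choices for the entries. So the last event has probability at most
\[
2^d\,d^g\,d^{-(1+\varepsilon)g}=2^dd^{-\varepsilon g}\le d^{-9}.
\]
By Lemma~\ref{lem:lll}, some outcome avoids all bad events.

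Let $S$ be the set of rows that contain a lost entry in this outcome. Then $|S\cap R(j)|<g$ for every $j$. The $kT$ color classes isolate all entries that are not lost. Lemma~\ref{lem:rough}, applied to the rows in $S$, isolates the others. By Lemma~\ref{lem:isolate},
\[
\rmax(E)\le kT+20g\log d\le\Bigl(\frac{1+2\varepsilon}{\log^22}+5\varepsilon^2+o(1)\Bigr)d\log d .\qedhere
\]
\end{proof}

\subsection{Positive data}\label{sec:positive}

Graded pairs improve the construction in two ways. Heights replace the maximum in~\eqref{eq:constants} by the integral. Moreover, the columns can reuse the colors of the rows, which halves the number of rounds.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(2)]
By adding rows with one positive observed entry each, we may assume that every column has exactly $d$ entries.

\emph{Parameters.} Let $\varepsilon<1$. By~\eqref{eq:constants}, there are $\delta>0$ and $b\in\mathbb N$ with
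\[
\gamma:=\delta\sum_{\ell=1}^b\varphi(\ell\delta)\ge\frac{\pi^2}6-\varepsilon .
\]
Put
\[
k=\Bigl\lceil\frac d{\delta b}\Bigr\rceil,\qquad
T=b\Bigl\lceil\frac{(1/2+2\varepsilon)\,\delta\log d}{\gamma}\Bigr\rceil,\qquad
f=e^{-\delta b},\qquad
Q_\ell=1-e^{-\ell\delta}+\eta .
\]
Since $\prod_{\ell=1}^b(1-e^{-\ell\delta})=e^{-\gamma/\delta}$, we can choose $\eta>0$ so small that
\begin{equation}\label{eq:product}
\prod_{\ell=1}^b(Q_\ell+2\eta)^{T/b}\le d^{-1/2-\varepsilon}.
\end{equation}
Then choose $0<\zeta<1/2$ so small that
\begin{equation}\label{eq:zeta}
1-\exp\Bigl(-\ell\delta\,\frac{1+2\zeta}{1-\zeta}\Bigr)<Q_\ell\qquad\text{for all }\ell\in[b].
\end{equation}
Set $c=\zeta^2f^2/(18b^2)$ and $\kappa=cd/\log d$.

Give every row and column $w$ a class $\sigma(w)\in\mathbb Z/b\mathbb Z$, so that each vertex has at most $(1+\zeta)d/b$ neighbors in each class. Such an assignment exists by McDiarmid's inequality and Lemma~\ref{lem:lll}, applied to uniformly random classes. The \emph{level} of $w$ in round $t$ is the element of $[b]$ congruent to $\sigma(w)+t$. Every vertex has each level in exactly $T/b$ rounds.

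\emph{Coloring the rows.} In each round, each row chooses one of the $k$ colors uniformly. If row $i$ has level $\ell$, then the rivals of $(i,j)$ are the other rows in $R(j)$ of level at most $\ell$. There are at most $(1+\zeta)\ell d/b$ of them. By~\eqref{eq:zeta}, the entry is blocked with probability at most $Q_\ell$ when $d$ is large. So Lemma~\ref{lem:joint} applies with $a=\delta b$.

Call a color \emph{free} for column $j$ in a round if no row of $R(j)$ chooses it. Consider the following bad events.
\begin{enumerate}
\item[(a)] A given entry is not regular.
\item[(b)] A given column contains $\lceil\sqrt d\,\rceil$ regular lost entries.
\item[(c)] A given column has fewer than $(1-\zeta)fk$ free colors in a given round.
\item[(d)] For a given row $i$, round, color and class, the color is free for more than $(1+2\zeta)fd/b$ columns of that class in $C(i)$.
\end{enumerate}
Event (a) has probability $e^{-\Omega(d)}$. By Lemma~\ref{lem:joint} and~\eqref{eq:product}, event (b) has probability at most $\binom dxd^{-(1/2+\varepsilon)x}\le(ed^{-\varepsilon})^x$, where $x=\lceil\sqrt d\,\rceil$. The number of free colors of a column has mean $k(1-1/k)^d=(f+o(1))k$. So (c) has probability $e^{-\Omega(d)}$ by McDiarmid's inequality.

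For (d), count the columns $j\in C(i)$ of the given class for which no row of $R(j)\setminus\{i\}$ chooses the color. This is at least the count in (d), and its mean is at most $(1+\zeta+o(1))fd/b$. Each row affects at most $\kappa$ of the summands, by the bound on the codegree. The read-$\kappa$ inequality with deviation $\zeta fd/(2b)$ bounds the probability of (d) by
\[
\exp\Bigl(-\frac{\zeta^2f^2d}{2b^2\kappa}\Bigr)=d^{-9}.
\]
Attach (a)--(c) to their columns and (d) to its row. Each vertex receives $O(d\log d)$ events. By Lemma~\ref{lem:lll}, we can fix colorings of the rows that avoid all of them. Let $E_1$ be the set of lost entries. It has at most $\sqrt d$ entries in each column.

\emph{Coloring the columns.} In each round, each column now chooses uniformly one of its free colors. By (c), no color has probability more than $1/((1-\zeta)fk)\le a'/d$, where $a'=2\delta b/f$. We apply Lemma~\ref{lem:joint} with rows and columns exchanged. If column $j$ has level $\ell$, then the rivals of $(i,j)$ are the other columns in $C(i)$ of level at most $\ell$. By (d), any given color is free for at most $(1+2\zeta)\ell fd/b$ rivals. Hence, for large $d$, the entry is blocked with probability at most
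\[
1-\Bigl(1-\frac1{(1-\zeta)fk}\Bigr)^{(1+2\zeta)\ell fd/b}\le Q_\ell ,
\]
again by~\eqref{eq:zeta}.

Put $g=\lfloor d\min(\varepsilon,\eta^2/(4a'))\rfloor$. In this paragraph, regular and lost refer to the colorings of the columns. To row $i$ we attach, for each of its entries, the event that this entry is not regular. We also attach the event that $g$ columns of $C(i)$ each contain a regular lost entry of $E_1$. The last event has probability at most
\[
2^d(\sqrt d\,)^g\,d^{-(1/2+\varepsilon)g}=2^dd^{-\varepsilon g}\le d^{-9}.
\]
Fix an outcome that avoids these events, using Lemma~\ref{lem:lll}. Let $S$ be the set of columns containing an entry that was lost in both stages. Then $|S\cap C(i)|<g$ for every row $i$.

\emph{The graded pairs.} For each round and color, let $H$ and $L$ be the sets of rows and columns that chose this color. Give a vertex of level $\ell$ the height $b+1-\ell$. The color is free for all columns in $L$, so $E\cap(H\times L)=\emptyset$. These $kT$ graded pairs select every entry that was not lost in both stages. The transpose of Lemma~\ref{lem:rough}, applied to the columns in $S$, gives at most $20g\log d$ further pairs that select the remaining entries. By Lemma~\ref{lem:graded},
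\[
\crp(M_E)\le kT+20g\log d\le\Bigl(\frac{1/2+2\varepsilon}{\pi^2/6-\varepsilon}+20\varepsilon+o(1)\Bigr)d\log d .\qedhere
\]
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section we show that on a random pattern no nonnegative factorization does asymptotically better than those of Section~\ref{sec:upper}. We allow some rows and columns to be deleted, because Section~\ref{sec:guarantee} needs this.

\begin{theorem}\label{thm:lower}
Let $0<\varepsilon<1$ and $c=\varepsilon/20$. There is $d_0$ such that the following holds whenever $d\ge d_0$ and $d\log d\le cn$. With probability at least $1-\exp(-(n/d)\log^2d)$, for all $I_0,J_0\subseteq[n]$ of size at least $(1-c)n$, the pattern $E_0=E(n,d)\cap(I_0\times J_0)$ satisfies
\[
\rmax(E_0)>\frac{1-\varepsilon}{\log^22}\,d\log d
\qquad\text{and}\qquad
\rtyp(E_0)>(1-\varepsilon)\frac3{\pi^2}\,d\log d .
\]
\end{theorem}

We will make a few observed entries large and all others small. Every factorization that is too short then yields a combinatorial object, called a scheme, in which no large entry is hidden by the small ones. Section~\ref{sec:hidden} shows that this is very unlikely for a fixed scheme. Section~\ref{sec:schemes} shows that there are few enough schemes for a union bound.

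Throughout the section, $d$ is large in terms of $\varepsilon$, and $o(1)$ refers to $d\to\infty$, uniformly in $n$. Put
\[
\theta=\frac dn,\quad\Lambda=\log d,\quad s=\Bigl\lceil\frac{6\Lambda}\theta\Bigr\rceil,\quad D=\lceil\Lambda^3\rceil,\quad\omega=\frac1{16D^2s},\quad z=\theta-\omega .
\]
Then $\theta\le c/\Lambda$, $\omega=\Theta(\theta/\Lambda^7)$ and $z=(1-o(1))\theta$. Place each position of $[n]\times[n]$ independently in a set $W$ with probability $\omega$, in a set $Z$ with probability $z$, and in neither otherwise. Then $W\cup Z$ is distributed as $E(n,d)$. The entries in $W$ will be large and those in $Z$ small.

\subsection{Hidden positions}\label{sec:hidden}

\begin{definition}
A \emph{scheme} consists of a set $I$ of rows and a set $J$ of columns, each of size at least $n/2$, with the following data. Each $i\in I$ has a list of at most $D$ nonempty sets of rows not containing $i$, called its \emph{guards}. Every row lies in guards of at most $Ds$ elements of $I$. Each $j\in J$ has a list of guards consisting of columns, subject to the same conditions. The \emph{cost} of the scheme is
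\[
\frac1{|I|}\sum_{i\in I}\ \sum_{P\text{ guard of }i}\varphi(z|P|)+\frac1{|J|}\sum_{j\in J}\ \sum_{P\text{ guard of }j}\varphi(z|P|).
\]
A position $(i,j)\in I\times J$ is \emph{hidden} if $Z$ meets $P\times\{j\}$ for every guard $P$ of $i$, and meets $\{i\}\times P$ for every guard $P$ of $j$.
\end{definition}

\begin{lemma}\label{lem:hidden}
For a fixed scheme of cost at most $(1-\varepsilon/2)\Lambda$, the probability that $W$ contains no hidden position is at most $\exp(-nd^{\varepsilon/4})$.
\end{lemma}

\begin{proof}
A set of $x$ positions meets $Z$ with probability $1-(1-z)^x\ge e^{-\varphi(zx)}$. These events are increasing in $Z$. By Harris's inequality, $(i,j)$ is hidden with probability at least $\prod_Pe^{-\varphi(z|P|)}$, where $P$ runs over the guards of $i$ and of $j$. This event does not depend on the position $(i,j)$ itself. Call a hidden position outside $Z$ a \emph{candidate}. By Jensen's inequality, the expected number of candidates is at least
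\[
(1-z)\,|I|\,|J|\,d^{-1+\varepsilon/2}\ge\tfrac18n^2d^{-1+\varepsilon/2}.
\]

A \emph{witness} for a hidden position is a set of at most $2D$ elements of $Z$, one for each guard, which show that it is hidden. Let $Y$ be the largest number of hidden positions in $W$ that have pairwise disjoint witnesses. Passing to disjoint copies in this way is a device of Bollob\'as~\cite{Bol}.

Condition on $Z$ and fix a witness for every candidate. A position $(i',j')$ can only lie in the witness of a candidate $(i,j')$ with $i'$ in a guard of $i$, or of a candidate $(i',j)$ with $j'$ in a guard of $j$. There are at most $2Ds$ such candidates. So each witness meets the witnesses of at most $4D^2s$ other candidates. The candidates lie in $W$ independently, with probability $\omega/(1-z)\in[\omega,2\omega]$. Thus a given candidate lies in $W$, while none of those others does, with probability at least $\omega(1-8D^2s\,\omega)=\omega/2$. It follows that
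\[
\EE Y\ge2y,\qquad\text{where }y=\tfrac1{32}\,\omega n^2d^{-1+\varepsilon/2}=\Theta\bigl(nd^{\varepsilon/2}/\Lambda^7\bigr).
\]
Since $Y\le n^2$, we get $\PP(Y\ge y)\ge y/n^2\ge1/n$.

Take an outcome with $Y\ge y$. Its $Y$ hidden positions, each together with its witness, form $Y$ disjoint sets. Their union $K$ has at most $(2D+1)Y$ elements. An outcome in which $W$ contains no hidden position must differ from this one on each of the $Y$ sets. Since $Y\ge\sqrt{y/(2D+1)}\,\sqrt{|K|}$, Talagrand's inequality gives
\[
\PP(Y=0)\le n\exp\Bigl(-\frac y{4(2D+1)}\Bigr)\le\exp(-nd^{\varepsilon/4}).\qedhere
\]
\end{proof}

\subsection{From factorizations to schemes}\label{sec:schemes}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The number of subsets of $[n]$ of size at most $s$ is at most $(en/s)^s\le e^{s\Lambda}$. Since $zs\ge5\Lambda$, the following property fails with probability at most $e^{2s\Lambda-zs^2}\le e^{-3s\Lambda}$:
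\begin{equation}\label{eq:noblock}
\text{every $s\times s$ submatrix contains a position of $Z$.}
\end{equation}
Assume~\eqref{eq:noblock}. We show that a failure of either inequality in the theorem gives a scheme of cost at most $(1-\varepsilon/2)\Lambda$ with no hidden position in $W$. Let $r$ be the integer part of the right-hand side of that inequality. In both cases
\begin{equation}\label{eq:rsmall}
r\le3d\Lambda\le3cn
\qquad\text{and}\qquad
\frac{2rs}D\le\frac{42n}\Lambda\le cn .
\end{equation}

\emph{Maximal rank.} Suppose that $\rmax(E_0)\le r$. The partial matrix on $E_0$ with ones on $W$ and zeros on $Z$ is then a sum of $r$ terms $uv^T$ with $u,v\ge0$. The supports of these terms are rectangles in $I_0\times J_0$ that avoid $Z$ and cover $W\cap E_0$. By~\eqref{eq:noblock}, each rectangle has fewer than $s$ rows or fewer than $s$ columns. Choose such a side for each rectangle.

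Call a row or column \emph{heavy} if it lies in more than $D$ chosen sides. Delete the heavy rows and columns from all chosen sides. Let $I$ consist of the rows in $I_0$ that are not heavy and are not the only element of a side after this deletion. Define $J$ in the same way. By~\eqref{eq:rsmall}, both have size at least $(1-5c)n$. For each side $H$ that contains an element $w$ of $I$ or $J$, give $w$ the guard $H\setminus\{w\}$. Every row and column now lies in at most $D$ sides, so this is a scheme.

A position $(i,j)\in W\cap(I\times J)$ lies in one of the rectangles. If its chosen side $H$ consists of rows, then $(H\setminus\{i\})\times\{j\}$ avoids $Z$. The case of columns is symmetric. So $(i,j)$ is not hidden.

By~\eqref{eq:constants}, a side with $h\ge2$ elements contributes at most
\[
h\,\varphi(z(h-1))\le\frac{\log^22}z+\varphi(z)=\frac{\log^22+o(1)}\theta
\]
to the double sums in the cost. Hence the cost is at most
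\[
\frac{r(\log^22+o(1))}{(1-5c)\,n\theta}\le\frac{1-\varepsilon+o(1)}{1-\varepsilon/4}\,\Lambda\le(1-\varepsilon/2)\Lambda .
\]

\emph{Typical rank.} Suppose that $\rtyp(E_0)\le r$. Consider the open set of partial matrices on $E_0$ whose entries exceed $r$ on $W$ and lie in $(0,1)$ on $Z$. It is covered by finitely many semialgebraic level sets of $\crp$, so it contains an open set on which $\crp$ is constant. Thus one of its members is a sum of $r$ terms $uv^T$ with $u,v\ge0$. The $r$ sets
\[
\Sigma=\{(i,j)\in I_0\times J_0:u_iv_j\ge1\}
\]
avoid $Z$ and cover $W\cap E_0$.

For each term, order the rows by decreasing $u_i$ and the columns by decreasing $v_j$, breaking ties arbitrarily. The set $\Sigma$ is closed under passing to earlier rows and earlier columns. By~\eqref{eq:noblock}, each of its positions lies in one of the first $s$ rows or one of the first $s$ columns. Keep these two ordered lists of length $s$. As before, delete from all lists the rows and columns that occur in more than $D$ lists. Let $I$ consist of the undeleted rows of $I_0$ that do not come first in any of the resulting lists, and define $J$ likewise. Again $|I|,|J|\ge(1-5c)n$.

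We record each resulting list only approximately. For $t=0,1,2,\dots$, let $P_t$ be the set of its first $\lfloor s(1-1/\Lambda)^t\rfloor$ elements, or the whole list if it is shorter. To an element of $I$ or $J$ in the list we give as a guard the largest $P_t$ that does not contain it. If the element is in place $\ell$, then $2\le\ell\le s$, and this guard has size at least
\[
\lfloor(1-1/\Lambda)\ell\rfloor\ge\ell-1-\ell/\Lambda\ge(1-2/\Lambda)(\ell-1)>0 .
\]
This defines a scheme. A position $(i,j)\in W\cap(I\times J)$ lies in some $\Sigma$, and $i$ or $j$ occurs in a list of this term. If $i$ does, then its guard $P$ from this list consists of earlier rows. So $P\times\{j\}\subseteq\Sigma$ avoids $Z$. The other case is symmetric, and $(i,j)$ is not hidden.

Since $\varphi$ is decreasing, \eqref{eq:constants} shows that one list contributes at most
\[
\sum_{\ell\ge2}\varphi\bigl(z(1-2/\Lambda)(\ell-1)\bigr)\le\frac{\pi^2}{6z(1-2/\Lambda)}=\frac{\pi^2/6+o(1)}\theta
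\]
to the double sums. There are $2r$ lists. Hence the cost is at most
\[
\frac{2r(\pi^2/6+o(1))}{(1-5c)\,n\theta}\le\frac{1-\varepsilon+o(1)}{1-\varepsilon/4}\,\Lambda\le(1-\varepsilon/2)\Lambda .
\]

\emph{Counting the schemes.} A scheme of the first kind is determined by $I$, $J$ and $r$ sets of at most $s$ rows or at most $s$ columns. A scheme of the second kind is determined by $I$, $J$ and $2r$ chains $P_0\supseteq P_1\supseteq\cdots$. There are at most $e^{s\Lambda}$ choices for $P_0$, and at most $2^{s(1-1/\Lambda)^t}$ choices for $P_{t+1}$ given $P_t$. This gives at most $e^{s\Lambda}2^{s\Lambda}\le e^{2s\Lambda}$ chains. So all the schemes constructed above belong to a family that does not depend on $W$ and $Z$ and has at most
\[
4^n\exp(O(d\Lambda\cdot s\Lambda))=\exp(O(n\Lambda^3))
\]
members. By Lemma~\ref{lem:hidden}, the probability that some member of cost at most $(1-\varepsilon/2)\Lambda$ has no hidden position in $W$ is at most $e^{-n}$. The total failure probability is at most $e^{-3s\Lambda}+e^{-n}\le\exp(-\Lambda^2/\theta)$.
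\end{proof}

\section{Random patterns}\label{sec:random}

We now combine the bounds (Section~\ref{sec:asymptotics}) and return to the question of Kubjas and Mets\"alampi (Section~\ref{sec:guarantee}). In both theorems $n\to\infty$, and $d=d(n)$ satisfies
\begin{equation}\label{eq:range}
\frac d{\log n}\to\infty\qquad\text{and}\qquad\frac{d\log n}n\to0 .
\end{equation}

\subsection{Typical and maximal ranks}\label{sec:asymptotics}

\begin{theorem}\label{thm:random}
Assume~\eqref{eq:range} and let $E=E(n,d)$. With probability tending to one,
\[
\rmax(E)=\Bigl(\frac1{\log^22}+o(1)\Bigr)d\log d,
\qquad
\rtyp(E)=\Bigl(\frac3{\pi^2}+o(1)\Bigr)d\log d,
\]
and the typical nonnegative ranks are all the integers from $\gcr(E)\le(1+o(1))d$ to $\rtyp(E)$. In particular, neither constant in Theorem~\ref{thm:upper} can be lowered.
\end{theorem}

\begin{proof}
By the Chernoff bound, $E$ has degree $(1+o(1))d$ with probability tending to one. Fix $c>0$ and put $\kappa=cd/\log d$. Two given rows have at least $\kappa$ common columns with probability at most $(ed^2/(n\kappa))^\kappa$. If $d\le n^{1/3}$, then the base is at most $n^{-1/3}$ and $\kappa\to\infty$. Otherwise the base tends to zero and $\kappa\ge n^{1/4}$. In both cases the probability is $o(n^{-2})$. So the codegree is at most $\kappa$ with probability tending to one.

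Every nonempty open subset of $\R^E_{\ge0}$ contains a positive partial matrix. Thus Theorem~\ref{thm:upper} gives both upper bounds. Theorem~\ref{thm:lower} gives the lower bounds. The remaining claims follow from Proposition~\ref{prop:interval} and Lemma~\ref{lem:interp}.
\end{proof}

\begin{corollary}\label{cor:entries}
Among all patterns with at most $m$ observed entries, the largest values of $\rmax$ and of $\rtyp$ are both $\Theta(\sqrt{m\log m})$.
\end{corollary}

\begin{proof}
For the upper bound put $d=\lceil\sqrt{m/\log m}\,\rceil$. Use one term for each row with more than $d$ entries. Then use one term for the remaining entries of each column with more than $d$ entries. Apply Theorem~\ref{thm:upper} to the submatrix that is left. In total we use at most $2m/d+O(d\log d)=O(\sqrt{m\log m})$ terms.

For the lower bound put $n=\lfloor\sqrt{m\log m}\rfloor$ and $d=n/(40\log n)$. The expected size of $E(n,d)$ is at most $m/20$ for large $m$. By Markov's inequality and Theorem~\ref{thm:lower} with $\varepsilon=1/2$, some pattern with at most $m$ entries has $\rtyp=\Omega(d\log d)=\Omega(n)$.
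\end{proof}

For comparison, the same splitting with $d=\lceil\sqrt m\,\rceil$ and Lemma~\ref{lem:interp} always gives a nonnegative completion of rank $O(\sqrt m)$.

\subsection{Rank \texorpdfstring{$r$}{r} versus nonnegative rank \texorpdfstring{$r$}{r}}\label{sec:guarantee}

\begin{theorem}\label{thm:guarantee}
Assume~\eqref{eq:range} and let $E=E(n,d)$. With probability tending to one, the following are equivalent for every $r\in\mathbb N$.
\begin{enumerate}
\item Every partial matrix on $E$ that has a nonnegative completion of rank at most $r$ has a completion of nonnegative rank at most $r$.
\item $r\le2$ or $r\ge\rmax(E)$.
\end{enumerate}
Moreover, for $3d\le r<\rtyp(E)$, the counterexamples to the first statement contain a nonempty open set.
\end{theorem}

\begin{proof}
A nonnegative matrix of rank at most two has nonnegative rank equal to its rank~\cite[Theorem 4.1]{CR}. Together with the definition of $\rmax$, this shows that the second statement implies the first.

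For the converse we need a counterexample for each $r$ with $3\le r<\rmax(E)$. It is enough to find one on a submatrix, since we can then fill all other rows and columns with zeros. Put $\theta=d/n$, and let $r_0$ be a sufficiently large absolute constant.

\emph{Case $r\ge3d$.} With probability tending to one, $E$ has degree at most $3d/2$. By Lemma~\ref{lem:interp}, every nonnegative partial matrix then has a nonnegative completion of rank at most $r$. So every $M_E$ with $\crp(M_E)>r$ is a counterexample. This also proves the last claim of the theorem.

\emph{Case $r_0\le r<3d$.} Consider the first $n_r=\lfloor r/(20\theta)\rfloor$ rows and columns. The pattern on them is distributed as $E(n_r,d_r)$, where $d_r=\theta n_r\in[r/20-1,r/20]$. Since $\theta\log d\to0$, Theorem~\ref{thm:lower} applies to it with $\varepsilon=1/2$ and $c=1/40$.

A column of this pattern has more than $r/2$ entries with probability at most $(e/10)^{r/2}\le2^{-r/2}$. The columns are independent. So there are more than $cn_r$ such columns with probability at most $2^{n_r}2^{-rcn_r/2}\le2^{-n_r}$. Delete these columns. Except with probability
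\[
2^{-n_r}+\exp(-\theta^{-1}\log^2d_r),
\]
the remaining pattern has $\rmax>d_r\log d_r\ge r$. By Lemma~\ref{lem:interp}, every nonnegative partial matrix on it has a nonnegative completion of rank at most $r$. This gives a counterexample. The sum of the exceptional probabilities over all $r\ge r_0$ tends to zero, because $\theta\to0$.

\emph{Case $3\le r<r_0$.} Take the first $N=\lfloor1/\theta\rfloor$ rows, and the columns with exactly two observed entries in these rows. In each such column, set one entry to $1$ and the other to $0$. By Lemma~\ref{lem:interp}, this partial matrix has a nonnegative completion of rank at most three.

Suppose that it has a completion $AB$ with $A,B\ge0$, where $A$ has $r_0$ columns. Then there is a set $S$ of at least $N/2^{r_0}$ rows of $A$ with the same support. The corresponding rows of $AB$ have the same support too. So none of the chosen columns has both of its entries in $S$.

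For a fixed set $S$ of this size, a column is chosen and has both entries in $S$ with probability $\binom{|S|}2\theta^2(1-\theta)^{N-2}$. For large $n$ this is at least a constant $c'>0$. Hence a set $S$ with no such column exists with probability at most $2^Ne^{-c'n}$. This tends to zero, since $N\le n/d$.
\end{proof}

\end{document}
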